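# Cascade Profit Reallocation Is Optimal in Monotone Data Markets with Concealable Resale Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

Profit reallocation pays the suppliers of a dataset out of its later resales. It is known to expand trade when valuations are positive and homogeneous. This leaves open which rule to use, and whether bargaining, lotteries or nonlinear royalties would do better.

We solve the data owner's design problem on resale trees with finitely supported, stochastically monotone Markov valuations, when reseller $j$ can conceal revenue and retain a fraction $\beta_j$ of it. We compare all mechanisms that are voluntary, do not foresee downstream valuations, and deter a buyer who knows the upstream valuations from posing as a lower type with that type's accounts. In every such market, the owner's revenue is exactly maximized by posted prices and one prior-free *cascade*: each reseller keeps the fraction $\beta_j$ of the money reaching her and passes the rest to her supplier. Homogeneity is not needed, and valuations may be negative if prices may be too. If all $\beta_j<1$, optimal trade probabilities and interim utilities are unique up to ties between prices, and no other reallocation matrix is optimal for all such priors. If valuations are non-negative and resellers cannot be held below their optimal revenue, the cascade with free first sales also maximizes welfare and transaction volume. Under exclusivity or capacity constraints, the same cascade maximizes revenue once auctions replace posted prices.

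## 1 Introduction

A dataset may be bought, refined and resold several times, so much of its value arises far from the party that produced it. Profit reallocation gives that party a share of the later sales. In the TBDS scheme of Xin et al. [3], each seller passes a fixed fraction of her income to her supplier. Ma et al. [1] generalized this to an arbitrary matrix of shares and studied the resulting posted-price game on a chain. For positive, homogeneous valuations, they proved that every feasible matrix weakly expands trade relative to the baseline without reallocation. The result has since been extended to trees [2].

These results do not identify a best rule, and the optimized matrix in [1] is found by a numerical search for each prior. Nor do they show that linear shares and posted prices are the right instruments. More general trading dynamics are left as an open direction in [1].

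To compare all mechanisms, one must explain why a reseller should keep any of her receipts. We borrow the explanation from financial contracting [4, 5]: she can hide them. A dollar that reseller $j$ keeps off her accounts is worth $\beta_j$ to her, so $\beta_j$ measures how poorly the platform traces her sales.

Our main theorem solves the resulting problem for finitely supported, stochastically monotone Markov valuations on any tree. Among all *admissible* mechanisms (Definition 2.4), the owner earns the most from a linear cascade in which every seller posts her own preferred price. Competing mechanisms may be randomized, history dependent and tailored to the prior. The cascade depends only on $\beta$. With non-negative valuations it is a mechanism of exactly the kind studied in [1, 2], and on a chain with equal $\beta_j$ it is TBDS. With negative valuations, sellers must be allowed to post negative prices.

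It is classical that one agent who diverts cash at rate $\beta$ must be left a marginal share $\beta$. The difficulty here is that the cash comes from further screening problems with correlated types. A designer can distort those problems to cut a reseller's information rent, so the reseller's effective type depends on the mechanism. We show that no such distortion raises revenue.

In summary, we provide (1) a recursion for the equilibria of the cascade (Section 3), (2) its optimality and, when all $\beta_j<1$, its uniqueness (Sections 4.1–4.3), (3) optimality for welfare and volume when valuations are non-negative and resellers can bypass the platform (Section 4.4), and (4) an extension to constrained licensing (Section 5). Appendix A discusses related work, and Appendix B contains all proofs.

## 2 Model

### 2.1 Sequential Data Trading Game

Players $0,\dots,n$ form a tree rooted at the *owner*, player $0$. We write $j^-$ for the parent of $j$, $\mathrm{ch}(i)$ for the children of $i$, and $i\prec j$ if $i$ is a proper ancestor of $j$. A *reseller* is a player other than the owner who has children.

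In *trade* $j$, player $j$ may acquire the data from $j^-$, provided that $j^-$ holds it. Let $y_j\in\{0,1\}$ indicate that she does, with $y_0=1$. She then realizes a private valuation $v_j$, net of processing costs. It lies in a finite set $V_j\subset\mathbb R$. The valuation $v_0$ is fixed, and all players are risk neutral.

**Assumption 2.1 (Markovian).** The valuations have joint law $\prod_{j\ge1}f_j(v_j\mid v_{j^-})$, which the players know.

**Assumption 2.2 (Monotonicity).** If $u'\ge u$, then $f_j(\cdot\mid u')$ first-order stochastically dominates $f_j(\cdot\mid u)$.

Monotonicity says that a better input tends to yield a better product. It covers independent valuations and random walks $v_j=v_{j^-}+Z_j$ of either sign. It also covers the positive homogeneous markets $v_j=Z_jv_{j^-}$ of [1, 2]. Assumption 2.1 and finite supports are in force throughout.

In the posted-price game, $j^-$ offers the data at a price $p_j$, and $j$ accepts or declines. The price $\infty$ denotes a refusal to sell. When all valuations are non-negative, we require $p_j\ge0$, as in [1, 2]. Otherwise we allow negative prices, which act as advances toward processing costs.

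### 2.2 Profit Reallocation Mechanism

A *profit reallocation mechanism* is a matrix of shares $t_{ji}\ge0$, for $i\prec j$, with $\sum_i t_{ji}\le1$. When trade $j$ occurs, player $i$ receives $t_{ji}p_j$.

We use the equilibria constructed in [1, 2] and call them *simple*. Each price depends only on the seller's valuation and maximizes her expected income. A buyer accepts exactly when the price is at most her valuation plus her expected income from later trades.

**Definition 2.3 (Cascade).** Given $\beta_1,\dots,\beta_n\in(0,1]$ and $\beta_0=1$, the cascade $t^\beta$ has shares
$$t^\beta_{ji}=\beta_i\prod_{i\prec k\prec j}(1-\beta_k).$$

Thus each player keeps the fraction $\beta_i$ of the money reaching her and passes the rest to her parent. The baseline is the case $\beta_j=1$. On a chain, TBDS is $\beta_j=1-\alpha$, and the equal split AVE of [1] is $\beta_j=1/(j+1)$. The value of $\beta_j$ at a leaf plays no role.

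### 2.3 General Mechanisms and Concealment

We identify an arbitrary mechanism, together with the strategies played in it, with its outcome. This is a joint law of integrable variables $(v_j,y_j,z_j,u_j)_{j\ge1}$. Here $u_j$ is the utility of $j$, and $z_j$ is the net amount that $j$ and her descendants hand upstream. The *receipts* of player $i$ are
$$I_i=\sum_{j\in\mathrm{ch}(i)}z_j .$$
Money cannot be created, so
$$u_j\le y_jv_j+I_j-z_j. \tag{1}$$
The inequality leaves room for waste, including concealment in equilibrium.

The *revenue* $\mathbb E[I_0]$ is the most that the owner can be paid without outside funds. Social welfare is $\mathbb E[I_0+\sum_j u_j]$, and transaction volume is $\mathbb E[\sum_{j\ge1}y_j]$.

The *lineage* $\omega_i$ lists the valuations of $i$ and her ancestors. A *situation* for trade $j$ is an event $\{y_{j^-}=1,\ \omega_{j^-}=\omega\}$ of positive probability. Conditional on a situation, define for each possible valuation $v$
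$$x(v)=\Pr[y_j=1\mid v_j=v],\qquad U(v)=\mathbb E[u_j\mid v_j=v].$$
Call $v$ *served* if $x(v)>0$. For a served valuation, let $r(v)=\mathbb E[I_j\mid v_j=v,\ y_j=1]$.

**Definition 2.4 (Admissibility).** A mechanism is admissible if it satisfies the following conditions.

- **(M1) No foresight.** If $y_{j^-}=0$, then $y_j=z_j=u_j=0$. Given $y_i=1$ and $\omega_i$, the children $j$ of $i$ have independent valuations with laws $f_j(\cdot\mid v_i)$.
- **(M2) Participation.** In every situation, $U(v)\ge0$ for all $v$.
- **(M3) No gain from understatement.** In every situation, all served valuations $v>w$ satisfy
$$U(v)\ \ge\ U(w)+x(w)\big[v-w+\beta_j\,(r(v)-r(w))\big]. \tag{2}$$

Condition (M3) describes a buyer of type $v$ who behaves toward her suppliers as type $w$ would. If $r(v)\ge r(w)$, she deals with her downstream market as type $v$, shows the accounts of type $w$, and hides the difference. This earns the right side of (2). If $r(v)<r(w)$, she earns at least as much by passing on a product degraded to quality $w$.

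**Remark 2.5.** This interpretation makes three modeling choices. A reseller is the only gateway to her downstream market, so she controls its accounts. Hidden money is valued by its expectation, as it is when she can insure her receipts. Finally, incentives must survive the buyer's learning the upstream valuations, which excludes side bets on a supplier's report [9]. The trading protocol is otherwise unrestricted.

Under Assumption 2.2, the admissible class contains the baseline, every cascade with shares at least $\beta$, and free distribution of the data.

## 3 Equilibrium Computation

Define $D_i$ from the leaves upward. For a child $j$ of $i$ and $u\in V_i$, let
$$s_j(v)=v+\beta_jD_j(v),\qquad \Pi_j(p\mid u)=\sum_{v:\,s_j(v)\ge p}f_j(v\mid u)\big[p+(1-\beta_j)D_j(v)\big],$$
$$\Pi_j^*(u)=\max_p\Pi_j(p\mid u),\qquad D_i(u)=\sum_{j\in\mathrm{ch}(i)}\Pi_j^*(u). \tag{3}$$
In particular, $D_i=0$ at a leaf. The maximum is attained at $\infty$ or at some $s_j(v)$ with $f_j(v\mid u)>0$. We call any maximizer an *optimal price*.

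**Lemma 3.1.** The simple equilibria of $t^\beta$ are the profiles in which sellers post optimal prices and buyer $j$ accepts exactly when $s_j(v_j)\ge p_j$. In each of them, a holder $i$ has expected receipts $D_i(v_i)$. If valuations are non-negative, so are all optimal prices.

A general mechanism may serve a set of types that no price selects. For a subset $A$ of the support of $f_j(\cdot\mid u)$, put $p(A)=s_j(\min A)$ and
$$G_j(A\mid u)=\sum_{v\in A}f_j(v\mid u)\big[p(A)+(1-\beta_j)D_j(v)\big].$$
For the empty set, $p(\emptyset)=\infty$ and $G_j(\emptyset\mid u)=0$.

**Lemma 3.2.** Let Assumption 2.2 hold. Then every $D_j$ is nondecreasing, and $G_j(A\mid u)\le\Pi^*_j(u)$ for every $A$. If equality holds, then $p(A)$ is an optimal price and $A$ is exactly the set of types in the support that accept it.

Under Assumption 2.2, suffix sums evaluate (3) in $O(nL^2)$ arithmetic operations, where $L=\max_j|V_j|$.

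## 4 Comparison between the Cascade and General Mechanisms

### 4.1 Local Comparison

We first bound what one subtree can hand upstream. The bound divides the allocation into layers and charges each layer the threshold $s_j$ of its lowest type. Neither $x$ nor $r$ needs to be monotone.

**Lemma 4.1.** Fix a situation for trade $j$ in which the seller has valuation $u$. Suppose that (M2) and (M3) hold there, and that $r(v)\le D_j(v)$ for all served $v$. For $a\in[0,1)$, let $A_a=\{v:x(v)>a\}$. Then, conditional on the situation,
$$\mathbb E[z_j]\ \le\ \int_0^1G_j(A_a\mid u)\,da. \tag{4}$$
If equality holds, and either $\beta_j<1$ or $j$ is a leaf, then $r(v)=D_j(v)$ for all served $v$, and
$$U(v)=\int_0^{x(v)}\big[s_j(v)-p(A_a)\big]\,da\quad\text{for all }v.$$

### 4.2 Comparison with All Admissible Mechanisms

Applying the local bound from the leaves to the root gives our main result.

**Theorem 4.2 (Optimality).** Let Assumption 2.2 hold. Every admissible mechanism has revenue at most $D_0(v_0)$. Every simple equilibrium of the cascade $t^\beta$ is admissible and pays the owner exactly $D_0(v_0)$ in expectation.

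The cascade withstands more deviations than (M3) requires. A declared dollar and a hidden dollar are both worth $\beta_j$ to reseller $j$, so no form of under-reporting pays. Degrading the product does not pay, since $D_j$ is nondecreasing. Applied to the subtree below $j$, the theorem also shows that she has no better admissible way to sell.

The theorem also identifies two cases in which the baseline is already optimal. One is costless concealment, where $\beta_j=1$ for all $j$. The other is independent valuations: each $D_j$ is then constant, so $\Pi_j(s_j(\theta)\mid u)=(\theta+D_j)\Pr[v_j\ge\theta]$ and (3) does not depend on $\beta$. Outside these cases the gain can be exponential.

**Example 4.3.** Take a chain with $v_0=1$, a common $\beta$, and $v_j=Z_jv_{j-1}$ for independent $Z_j$ uniform on $\{1,3\}$. Then $D_j(v)=d_jv$, where $d_n=0$ and
$$d_{j-1}=\max\{1+(2-\beta)d_j,\ \tfrac32(1+d_j)\}.$$
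The baseline earns $3((3/2)^n-1)$. If $\beta\ge1/2$, no admissible mechanism earns more. If $\beta<1/2$, the cascade earns at least $(2-\beta)^{n-1}$.

**Remark 4.4.** Monotonicity cannot simply be dropped. On a chain with $n=2$, let $v_1$ be uniform on $\{0,1\}$, $v_2=4-4v_1$ and $\beta_1=1/2$. The cascade earns $2$, while charging each buyer her valuation is admissible and earns $5/2$. However, Theorem 4.2 holds for *every* Markov market with non-negative valuations if (2) is imposed on all pairs of served types. This stronger condition fits audits that occur with probability $1-\beta_j$ and correct misstatements in both directions without fines.

### 4.3 Uniqueness

The equality cases show that an optimal mechanism must act as the cascade does.

**Theorem 4.5 (Uniqueness).** Let Assumption 2.2 hold, and let $\beta_j<1$ for every reseller. Consider an admissible mechanism with revenue $D_0(v_0)$. In every situation for every trade $j$, there is a lottery $P$ over optimal prices such that
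$$x(v)=\Pr[P\le s_j(v)],\qquad U(v)=\mathbb E\big[(s_j(v)-P)^+\big],$$
and $r(v)=D_j(v)$ for all served $v$.

Among reallocation matrices, this determines the rule itself.

**Corollary 4.6.** Fix the tree, and let $\beta_j<1$ for every reseller. Suppose that in every monotone market with non-negative valuations, the matrix $t$ has a simple equilibrium that is admissible and pays the owner $D_0(v_0)$. Then $t=t^\beta$.

### 4.4 Social Welfare and Transaction Volume

With non-negative valuations, a platform that could force all prices to zero would attain the first best. But a reseller who is held to receipts $r(v)<D_j(v)$ may show the prescribed accounts, run the cascade privately, and hide the gain. We call an admissible mechanism *bypass-proof* if this is never profitable, that is, if $r(v)=D_j(v)$ for all served types in all situations.

**Theorem 4.7 (Dominance).** Let Assumption 2.2 hold and let valuations be non-negative. For every bypass-proof mechanism $M$, there are lotteries over the prices of the owner's own sales with the following property. Run the cascade with these prices, and let every reseller post her lowest optimal price. The result is bypass-proof, and it is at least as good as $M$ in revenue, in social welfare, and in $\Pr[y_j=1,\ \omega_j=\omega]$ for every $j$ and $\omega$.

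In particular, the cascade with free first sales maximizes both welfare and volume among bypass-proof mechanisms, even those that receive outside subsidies. Within this class, the only trade-off between the owner and the market lies in the first prices.

## 5 Beyond Posted Prices

Licenses are sometimes exclusive or limited in number. For each player $i$, let $\mathcal C_i$ be any family of subsets of $\mathrm{ch}(i)$ that contains $\emptyset$. We now require the set of children who obtain the data to belong to $\mathcal C_i$.

Redefine $D_i$ from the leaves upward. An *auction* for seller $i$ with valuation $u$ selects a set in $\mathcal C_i$ and payments $p_j$. It must be Bayesian incentive compatible and interim individually rational for bidders with values $s_j(v_j)=v_j+\beta_jD_j(v_j)$. The bidders know $u$, and the $v_j\sim f_j(\cdot\mid u)$ are independent. Let
$$D_i(u)=\max_{\text{auctions}}\ \mathbb E\sum_{j\in\mathrm{ch}(i)}\big[p_j+y_j(1-\beta_j)D_j(v_j)\big]. \tag{5}$$
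This is a feasible, bounded, finite linear program, so the maximum is attained.

**Theorem 5.1.** Let Assumption 2.2 hold. The largest revenue of an admissible mechanism that respects the families $\mathcal C_i$ is $D_0(v_0)$, as defined by (5). It is attained when all payments are split by $t^\beta$ and each seller runs an auction that maximizes her own expected income.

The design problem therefore separates. Sellers adapt the selling format to the prior and the constraints, while the platform needs only $\beta$.

## 6 Conclusion and Future Work

For finite monotone Markov markets on trees with linear concealment, the cascade maximizes the owner's revenue among all admissible mechanisms. The optimal royalty rate on a reseller equals the fraction of a dollar that she loses by hiding it.

Three questions remain open. When datasets are merged along a directed acyclic graph, no single supplier controls the downstream accounts, and our induction does not apply. When valuations can be negative but advances are forbidden, we do not know the optimal mechanism. Finally, the cost of concealment may be nonlinear or privately known.

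# Appendix

## A Further Related Work

The trading game and its simple equilibria come from [1, 2], and the cascade with a common rate comes from [3]. The theorems in [1, 2] compare reallocation with the baseline, whereas ours compare it with general mechanisms.

Contingent payments are known to reduce a buyer's information rent [10, 11]. Our concealment technology follows models of falsification and cash diversion by one agent [4, 5]. Closest in spirit is the work of Ball and Pekkarinen [12], who derive royalties in an optimal auction where the winner's income can be audited at a cost. In these papers the income does not arise from a further market of privately informed resellers.

Revenue sharing is a standard remedy for double marginalization [13], and hierarchies can replicate centralized contracts under suitable monitoring [14]. Thereze and Vaidya [15] show that contracting through one informed delegate imposes the downstream agent's constraints for each type of the delegate. This parallels our conditioning on the lineage. They also implement an optimal sale of a single good through an intermediary, with observable downstream contracts.

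Our proofs adapt several known tools. Decomposing an allocation into posted prices goes back to [6, 7], and the use of all downward constraints goes back to [8]. The proof of Theorem 5.1 resamples types in the spirit of [16] and couples quantiles as in [17].

## B Omitted Proofs

When a trade $j$ and a seller valuation $u$ are fixed, we omit them from the notation.

### B.1 Proof of Lemma 3.1

Under the cascade,
$$z_j=y_j\big(p_j+(1-\beta_j)I_j\big),\qquad u_j=y_j(v_j-p_j)+\beta_jI_j,$$
and the income of player $i$ is $\beta_iI_i$.

We argue from the leaves upward. Suppose that each child $j$ of $i$ has expected receipts $D_j(v_j)$ when she holds the data. She then accepts exactly when $s_j(v_j)\ge p_j$. By Assumption 2.1, the expected income of $i$ is $\beta_i\sum_j\Pi_j(p_j\mid v_i)$. Since $\beta_i>0$, this is maximized exactly by optimal prices, and her expected receipts are then $D_i(v_i)$.

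The price $\infty$ shows that $D_j\ge0$. With non-negative valuations we therefore have $s_j\ge0$. Every type then accepts the price $0$, so a negative price is strictly worse. ∎

### B.2 Proof of Lemma 3.2

We argue from the leaves upward. Suppose that $D=D_j$ is nondecreasing, so that $s$ is strictly increasing. Put
$$g(v)=v+D(v)=s(v)+(1-\beta)D(v).$$
Let $A$ be a nonempty maximizer of $G$, and let $\theta=\min A$. The term of $\theta$ in $G(A)$ is $f(\theta)g(\theta)$. Deleting $\theta$ removes this term and raises the price in all the others. Hence $g(\theta)\ge0$.

Let $A'$ consist of all $v\ge\theta$ in the support. Each such $v$ satisfies
$$s(\theta)+(1-\beta)D(v)\ge g(\theta)\ge0,$$
so $G(A')\ge G(A)$. Suppose that $A\ne A'$. If $g(\theta)>0$, then $G(A')>G(A)$. If $g(\theta)=0$, then $A'\setminus\{\theta\}$ is nonempty and $G(A'\setminus\{\theta\})>G(A')$. Both cases contradict maximality, so $A=A'$.

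Thus every maximizer $A$, empty or not, is the acceptance set of $p(A)$, and $G(A)=\Pi(p(A))\le\Pi^*$. Conversely, $\Pi^*$ is attained at $\infty$ or at some $s(\theta)$ with $\theta$ in the support, so it is a value of $G$. This proves the claims about $G$.

Now take a maximizer $A$ for the seller valuation $u$, and let $p=p(A)$. Either $p=\infty$ or $g(\min A)\ge0$. In both cases the function
$$v\mapsto\big[p+(1-\beta)D(v)\big]\mathbf 1\{s(v)\ge p\}$$
is nondecreasing on $V_j$, where we read it as $0$ if $p=\infty$. For $u'\ge u$, Assumption 2.2 gives
$$\Pi^*_j(u')\ge\Pi_j(p\mid u')\ge\Pi_j(p\mid u)=\Pi_j^*(u).$$
Summing over the children of $j^-$ shows that $D_{j^-}$ is nondecreasing. ∎

### B.3 Proof of Lemma 4.1

**Rewriting the constraints.** For served $v$, put
$$\sigma(v)=v+\beta r(v),\qquad \pi(v)=x(v)\sigma(v)-U(v).$$
Since $r\le D$, we have $\sigma(v)\le s(v)$. For served $w<v$, inequality (2) is equivalent to
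$$\pi(v)\le\pi(w)+\big(x(v)-x(w)\big)\sigma(v). \tag{6}$$
Add a dummy type $w_0$ below all others, with $x(w_0)=\pi(w_0)=0$. Then (6) also holds for $w=w_0$, by (M2).

For $0\le b\le\max_v x(v)$, define $C(b)=\int_0^bp(A_a)\,da$. We claim that
$$\pi(v)\le C(x(v))\quad\text{for every served }v. \tag{7}$$

**Record types.** Let $w_1<\dots<w_K$ be the served types at which $x$ is strictly larger than at every lower type. If $x(w_{k-1})\le a<x(w_k)$, then $\min A_a=w_k$. Hence $C$ is affine with slope $s(w_k)$ on $[x(w_{k-1}),x(w_k)]$. By (6) and $\sigma\le s$,
$$\pi(w_k)\le\pi(w_{k-1})+\big(x(w_k)-x(w_{k-1})\big)s(w_k).$$
Induction on $k$ gives (7) for every $w_k$.

**Other types.** Let $v$ be any other served type, and choose $k$ with $x(w_{k-1})<x(v)\le x(w_k)$. The lowest type with allocation above $x(w_{k-1})$ is $w_k$, so $w_k<v$. Write
$$x(v)=\lambda x(w_k)+(1-\lambda)x(w_{k-1}),\qquad\lambda\in(0,1].$$
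Average (6) for $w=w_k$ and $w=w_{k-1}$ with these weights. The terms in $\sigma(v)$ cancel, leaving
$$\pi(v)\le\lambda\pi(w_k)+(1-\lambda)\pi(w_{k-1})\le C(x(v)).$$
The last step uses that $C$ is affine on this interval. This proves (7).

**Summing over types.** By (1), a served type satisfies
$$\begin{aligned}\mathbb E[z_j\mid v_j=v]&\le x(v)(v+r(v))-U(v)\\&=\pi(v)+(1-\beta)x(v)r(v)\\&\le\int_0^{x(v)}\big[p(A_a)+(1-\beta)D(v)\big]\,da .\end{aligned}$$
An unserved type satisfies $\mathbb E[z_j\mid v_j=v]\le-U(v)\le0$. Multiply by $f(v)$ and sum. Since $a<x(v)$ exactly when $v\in A_a$, this gives (4).

Equality in (4) forces $U(v)=0$ for unserved types. For served types it forces $\pi(v)=C(x(v))$ and $(1-\beta)(D(v)-r(v))=0$. If $\beta<1$, this gives $r=D$. At a leaf, $r=D=0$ in any case. Hence $U(v)=x(v)s(v)-C(x(v))$, as claimed. ∎

### B.4 Proof of Theorem 4.2 and Remark 4.4

**Upper bound.** We show from the leaves upward that
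$$\mathbb E[I_i\mid y_i=1,\ \omega_i]\le D_i(v_i) \tag{8}$$
whenever the conditioning event has positive probability. At a leaf, both sides vanish.

Otherwise, the event is a situation for each child $j$ of $i$. In that situation, (8) for $j$ says that $r\le D_j$. Lemmas 4.1 and 3.2 give
$$\mathbb E[z_j\mid y_i=1,\ \omega_i]\le\int_0^1G_j(A_a\mid v_i)\,da\le\Pi_j^*(v_i). \tag{9}$$
Summing over the children proves (8). The case $i=0$ is the revenue bound.

**Attainment.** By Lemma 3.1, a simple equilibrium of the cascade pays the owner $D_0(v_0)$. Condition (M1) holds because $y_i$ depends only on $\omega_i$. In a situation with price $p$,
$$r=D,\qquad x(v)=\mathbf 1\{s(v)\ge p\},\qquad U(v)=(s(v)-p)^+ .$$
So (M2) holds. For any served $v$ and $w$, the right side of (2) equals $s(v)-p=U(v)$. So (M3) holds, in fact for all pairs of served types.

**Without monotonicity.** Suppose that valuations are non-negative and that (2) holds for all pairs of served types. The proof of Lemma 4.1 works for any linear order on types along which (2) holds. Order the types by $s_j$, breaking ties arbitrarily, and take $\min A$ in this order.

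Then $p(A)\ge0$, and every type in $A$ accepts $p(A)$. Any other accepting type contributes a non-negative term to $\Pi(p(A))$. Thus $G(A)\le\Pi(p(A))\le\Pi^*$, which replaces Lemma 3.2 in (9). The attainment argument did not use monotonicity. ∎

### B.5 Proof of Theorem 4.5

We show from the root downward that (8) holds with equality. At the root, this is the hypothesis.

Suppose that equality holds for $i$ and $\omega_i$. Then both inequalities in (9) are equalities for every child $j$. By Lemma 4.1, $r(v)=D_j(v)$ for all served $v$. This is equality in (8) for $j$, so the induction continues.

The map $a\mapsto A_a$ is constant on each of finitely many intervals of positive length that partition $[0,1)$. Hence $G(A_a)=\Pi^*$ for every $a$. By Lemma 3.2, $p(A_a)$ is an optimal price with acceptance set $A_a$. Let $P=p(A_a)$ with $a$ uniform on $[0,1)$. Then $P\le s(v)$ exactly when $a<x(v)$, which gives the formula for $x$. The formula for $U$ follows from the equality case of Lemma 4.1. ∎

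### B.6 Proof of Corollary 4.6

Prices are non-negative and each row of $t$ sums to at most one, so the owner's expected income is at most the revenue. The assumed equilibria therefore have revenue $D_0(v_0)$, and Theorem 4.5 applies to them.

**Resellers' shares.** We prove that $t_{lj}=t^\beta_{lj}$ for $0\prec j\prec l$, by induction on the distance $c$ from $j$ to $l$. Let $v_j$ be uniform on $\{2,3\}$. Let $v_k=v_j$ on the path from $j$ to $l$, and let all other valuations be zero. This market is monotone, and $D_j(v)=cv$. Players outside the path from $0$ to $l$ pay nothing.

Every buyer on that path other than $j$ has a single possible type in each situation, and her threshold is the unique optimal price. By Theorem 4.5, she buys and obtains utility zero. Given $v_j=v$, the prices below $j$ thus satisfy
$$p_k(v)=v+\sum_{k\prec k'\preceq l}t_{k'k}\,p_{k'}(v),\qquad j\prec k\preceq l.$$
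All shares in these equations involve distances less than $c$. By induction the prices equal those of the cascade, and $p_l(v)=v$. The income of $j$ therefore differs from her income under the cascade by $(t_{lj}-t^\beta_{lj})\,v$.

For trade $j$,
$$\Pi_j(s_j(2))=2(1+\beta_jc)+\tfrac52(1-\beta_j)c\ >\ \tfrac32(1+c)=\Pi_j(s_j(3)).$$
By Theorem 4.5, both types buy, and $U(3)-U(2)$ is the same as under the cascade. Both types pay the same price, because their seller has a single valuation. Hence $t_{lj}=t^\beta_{lj}$.

**The owner's shares.** Let $v_l=1$ and let all other valuations be zero. By Theorem 4.5, trade $l$ occurs at price $1$. The owner receives the entire revenue, so none of this payment is withheld. Row $l$ of $t$ therefore sums to one, as does row $l$ of $t^\beta$. Thus $t_{l0}=t^\beta_{l0}$. ∎

### B.7 Proof of Theorem 4.7

**First sales.** For each child $j$ of the owner, take the sets $A_a$ from $M$. Post $P=p(A_a)$, where $a$ is uniform and drawn independently of everything else. Every type in $A_a$ accepts, so each type is served at least as often as in $M$.

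Valuations are non-negative, so the additional accepting types contribute non-negative terms and $\Pi(p(A_a))\ge G(A_a)$. By Lemma 4.1, the revenue is at least that of $M$.

The new mechanism has $r=D$ everywhere. Each realized price $p$ satisfies
$$(s(v)-p)^+\ge(s(w)-p)^++\mathbf 1\{s(w)\ge p\}\,(s(v)-s(w)).$$
Averaging over $p$ gives (M3) at the first sales. The remaining conditions hold as in B.4, so the mechanism is bypass-proof.

**Later sales.** Since $M$ is bypass-proof, (8) holds with equality for every reseller. Hence (9) holds with equality for each of her children. As in B.5, every $A_a$ is the acceptance set of an optimal price. Each type served by $M$ therefore accepts the lowest optimal price.

**Comparison.** By (M1), $\Pr[y_j=1,\ \omega_j=\omega]$ is the product of the factors $f_k(v_k\mid v_{k^-})\,x_k(v_k)$ along the path to $j$. Whenever this product is positive under $M$, each factor is at least as large under the cascade. So every trade is at least as likely, for every lineage.

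Summing (1) shows that welfare is at most $\mathbb E\sum_{j\ge1} y_jv_j$, with equality for the cascade. Since valuations are non-negative, welfare is at least that of $M$. ∎

### B.8 Proof of Theorem 5.1

Here $D$ is defined by (5), and $s_j$ and $G_j$ are formed from it. Lemma 4.1 remains valid, because its proof uses nothing about $D$ except $r\le D$. We prove (8) and the monotonicity of $D_i$ together, from the leaves upward. Assume both for the children of $i$.

**Claim.** Take any randomized rule that maps the children's valuations to a set in $\mathcal C_i$. Let $x_j$ be its interim allocations under the product of the laws $f_j(\cdot\mid u)$, and let $A_{j,a}=\{v:x_j(v)>a\}$. For every $u'\ge u$,
$$\sum_{j\in\mathrm{ch}(i)}\int_0^1G_j(A_{j,a}\mid u)\,da\ \le\ D_i(u').$$

*Allocation.* We construct an auction for the seller valuation $u'$. For each bidder $j$, partition $(0,1]$ into intervals of lengths $f_j(v\mid u')$, in increasing order of $v$. Given her report, draw $\xi_j$ uniformly from its interval. Under truthful reporting, the $\xi_j$ are independent and uniform.

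Partition $(0,1]$ a second time into intervals of lengths $f_j(v\mid u)$, now in nondecreasing order of $x_j(v)$. Let $\phi_j(\xi)$ be the type whose interval contains $\xi$. Run the given rule on the profile $(\phi_j(\xi_j))_j$, which has the original product law. Conditional on $\xi_j$, bidder $j$ wins with probability
$$x_j(\phi_j(\xi_j))=\int_0^1\mathbf 1\{\xi_j>1-q_{j,a}\}\,da,\qquad q_{j,a}=\sum_{v\in A_{j,a}}f_j(v\mid u).$$

*Payments.* If $q_{j,a}>0$, let $\theta_{j,a}$ be the lowest type whose interval in the first partition meets $(1-q_{j,a},1]$ in positive length. Charge bidder $j$
$$\int_0^1s_j(\theta_{j,a})\,\mathbf 1\{\xi_j>1-q_{j,a}\}\,da,$$
where layers with $q_{j,a}=0$ contribute nothing.

In layer $a$, types above $\theta_{j,a}$ win surely, type $\theta_{j,a}$ wins with some probability, and lower types lose. The price per unit of probability is $s_j(\theta_{j,a})$. Since $s_j$ is increasing, each layer is incentive compatible and individually rational. The bidder's interim utility is the integral over layers, so the construction is an auction in the sense of Section 5.

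*Value.* By Assumption 2.2,
$$\Pr[v_j\ge\min A_{j,a}\mid u']\ \ge\ \Pr[v_j\ge\min A_{j,a}\mid u]\ \ge\ q_{j,a}.$$
Hence $\theta_{j,a}\ge\min A_{j,a}$, and layer $a$ collects at least $q_{j,a}\,p(A_{j,a})$ in expected payments. The layer serves the top mass $q_{j,a}$ of $f_j(\cdot\mid u')$. Since $D_j$ is nondecreasing, stochastic dominance also gives
$$\mathbb E\big[D_j(v_j)\mathbf 1\{\xi_j>1-q_{j,a}\}\mid u'\big]\ \ge\sum_{v\in A_{j,a}}f_j(v\mid u)D_j(v).$$
So the layer contributes at least $G_j(A_{j,a}\mid u)$ to the objective in (5). This proves the claim.

**Upper bound.** Condition an admissible mechanism on $y_i=1$ and $\omega_i$. By (M1), the children's valuations have the product law. The conditional law of the set of children who obtain the data, given their valuations, is a rule as in the claim. Lemma 4.1 and the claim with $u=u'=v_i$ give (8).

**Monotonicity.** An optimal auction for $u$ satisfies (M2) and (M3) with $r=D_j$, because it is individually rational and incentive compatible for the values $s_j$. By Lemma 4.1, $D_i(u)$ is at most the left side of the claim. Hence $D_i(u)\le D_i(u')$ for $u'\ge u$, which completes the induction.

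**Attainment.** Under $t^\beta$, the expected income of seller $i$ is $\beta_i$ times the objective in (5), by induction as in B.1. She therefore runs an optimal auction and has expected receipts $D_i(v_i)$. Conditions (M2) and (M3) hold as just noted. Condition (M1) holds because $y_i$ is decided without the valuations of the descendants of $i$. The owner earns $D_0(v_0)$. ∎
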